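# Minimax rates for nonparametric regression from group testing data when the accuracy of the test is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delaigle and Meister (2011) estimate a conditional probability of infection nonparametrically from randomly formed groups, each tested once. They take the sensitivity and specificity of the test as known. We determine how far this assumption can be relaxed when the group sizes are fixed, the prevalence is bounded away from 0 and 1, the curve is β-Hölder on $[0,1]^d$, and the covariate density is bounded above and below. For every set of group sizes and every choice of known error rates, we find the pointwise minimax rate. It depends on the number $J$ of groups of each size and on a lower bound $\varepsilon$ for the standard deviation of the conditional probability. With a single group size of at least two and only the specificity known, uniformly consistent estimation is possible if and only if $\varepsilon$ is of larger order than $\max\{J^{-1/4},J^{-3\beta/(8\beta+2d)}\}$. With two sizes and neither error rate known, the threshold is $J^{-2\beta/(4\beta+d)}$. In the first setting, the deviation of the curve from its mean can be estimated even when $\varepsilon=0$, and the minimax rate is the square root of the usual one. The lower bounds rest on an inequality for two mixtures in which each observation may depend on several latent coordinates.

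**Keywords:** binary regression; misclassification; mixture lower bound; pooled data; sensitivity; weak identification.

**AMS subject classification:** 62G08, 62C20

## 1 Introduction

We study the estimation of a prevalence curve $p(x)$, the probability that an individual with covariate $x$ is infected, when specimens are pooled at random and each pool is tested once. Delaigle and Meister (2011) showed that, for bounded group sizes, a local polynomial estimator attains the rate available from individual data. In their Section 5 they correct it for testing errors, assuming that the two error rates are known and do not vary with the group size. In practice these rates are often measured on other specimens, or on unpooled ones, and may not apply to the study at hand.

Individual test results cannot separate the error rates from an unrestricted curve. One needs, for example, a parametric link (Hausman et al., 1998), a condition that forces the curve to approach 0 and 1 (Scott et al., 2013), or a second test together with populations of different prevalence (Hui and Walter, 1980). For grouped data without covariates, Huang et al. (2017) estimate the prevalence and both error rates from three group sizes. With covariates, McMahan et al. (2017) estimate the accuracy within a Bayesian parametric model, and Delaigle and Hall (2015) use information about the underlying biomarker. Yang and Hong (2026) discuss confounding between a regression intercept and an unknown dilution curve. We know of no minimax theory for a nonparametric curve and unknown error rates when only the binary group results and the covariates are observed.

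We provide such a theory for fixed group sizes and prevalence bounded away from 0 and 1. Pooling makes the members of a group interact in a known way, and this can identify error rates that individual testing cannot. The identification weakens as the curve flattens, and our upper and lower bounds measure the loss up to constant factors. For rough curves, the threshold for learning the sensitivity from one group size lies strictly between the usual rates for detecting a covariate effect and for estimating it.

Section 2 describes the model and the estimator, and Section 3 gives the rates. Section 4 treats a data-driven smoothing parameter and sensitivities that vary with the group size. The proofs are in the Appendix.

## 2 Model and methodology

Let $\mathcal N$ be a fixed finite set of group sizes, with smallest element $n_1$. We observe $J$ groups of each size. Individuals are independent and identically distributed, with a covariate $X$ of density $f$ on $[0,1]^d$. Given all statuses and covariates, the tests are independent. A group with no infected member tests positive with probability $p_1$, and any other group tests negative with probability $p_2$. Thus $1-p_1$ is the specificity and $1-p_2$ the sensitivity.

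For a group of size $n$ we observe the covariates $X_1,\dots,X_n$ and the indicator $Z$ of a negative result. Put
$$q=E\{1-p(X)\},\qquad v=(1-p)/q-1,\qquad b=1-p_1-p_2,\qquad c_n=bq^n .$$
Then $Ev(X)=0$ and
$$E(Z\mid X_1,\dots,X_n)=p_2+c_n\prod_{i=1}^n\{1+v(X_i)\}. \tag{2.1}$$
Write $c=c_{n_1}$, and let $m(x)=E(Z\mid X_1=x)$ for a group of size $n_1$. As in Delaigle and Meister (2011),
$$p(x)=1-q\{m(x)-p_2\}/c. \tag{2.2}$$
Since $m$ is an ordinary regression curve, the difficulty lies in estimating $\theta=(q,p_1,p_2)$.

To see why this can be possible, take $n=2$ and denote (2.1) by $\pi_{xy}$ when the covariates are $x$ and $y$. Then $(\pi_{xx}-p_2)(\pi_{yy}-p_2)=(\pi_{xy}-p_2)^2$, so that
$$p_2=\frac{\pi_{xx}\pi_{yy}-\pi_{xy}^2}{\pi_{xx}+\pi_{yy}-2\pi_{xy}}.$$
The denominator equals $b\{p(x)-p(y)\}^2$. Hence a nonconstant curve identifies the sensitivity.

We use an integrated form of this identity, which has no smoothing bias. For $\phi\in L_2[0,1]^d$, let $\rho(\phi)=E\{v(X)\phi(X)\}$. If $X_1',\dots,X_n'$ are the covariates of a second group, then (2.1) gives
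$$\begin{aligned}
\mu_n&:=EZ=p_2+c_n,\\
A_n(\phi)&:=E[Z\{\phi(X_1)-\phi(X_1')\}]=c_n\rho(\phi),\\
B_n(\phi)&:=E\Big[Z\prod_{i=1}^2\{\phi(X_i)-\phi(X_i')\}\Big]=c_n\rho(\phi)^2\qquad(n\ge2).
\end{aligned}\tag{2.3}$$
We estimate these moments by averages $\hat\mu_n$, $\hat A_n(\phi)$ and $\hat B_n(\phi)$ over disjoint pairs of groups.

Let $\phi_1,\dots,\phi_I$ have unit $L_2$ norm, and treat $\theta$ and $\rho(\phi_1),\dots,\rho(\phi_I)$ as free parameters. We define $\hat\theta$ by minimising the largest absolute difference between the averages and the right-hand sides of (2.3). In the notation of Condition A below, the minimum is over $\theta\in\Theta$ and $|\rho(\phi_i)|\le f_+^{1/2}/q_-$. The true values satisfy these constraints.

A useful $\phi$ must be correlated with the unknown $v$, so we learn it from half of the data. Abraham et al. (2023) learn a separating function in a similar way for hidden Markov models near independence. Divide $[0,1]^d$ into $M^d$ equal cubes. Let $(e_\nu)$ be an $L_2$-orthonormal basis of the piecewise polynomials of degree at most $\ell=\lceil\beta\rceil-1$, where $\beta$ is the smoothness of $p$. From the first half of the groups compute
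$$\tilde\phi=\sum_\nu\hat A_{n_1}(e_\nu)e_\nu,\qquad \hat\phi=\tilde\phi/\|\tilde\phi\|, \tag{2.4}$$
with $\hat\phi=1$ if $\tilde\phi=0$. From the second half compute $\hat\theta$, using the single function $\hat\phi$.

Finally, take a cube of side $J^{-1/(2\beta+d)}$ that lies in $[0,1]^d$ and contains $x$. Among groups of size $n_1$ with $X_1$ in this cube, fit a polynomial of degree $\ell$ to the pairs $(X_1,Z)$ by least squares. Let $\hat m(x)$ be its value at $x$, truncated to $[0,1]$. Our estimator $\hat p(x)$ is (2.2) evaluated at $\hat\theta$ and $\hat m(x)$.

## 3 Asymptotic properties

Fix $\beta,L>0$, $0<f_-\le1\le f_+$, $0<q_-<q_+<1$ and $0<\tau<1/2$. Let $\mathcal P(\varepsilon)$ be the class of models that satisfy the following condition.

**Condition A**

(A1) $f_-\le f\le f_+$.

(A2) The function $p:[0,1]^d\to[0,1]$ is $\ell$ times continuously differentiable. Its derivatives of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $L$.

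(A3) $\theta\in\Theta$, where $\Theta$ is $[q_-,q_+]\times[0,\tau]^2$ with any known error rate fixed at its value.

(A4) $\operatorname{var}\{p(X)\}\ge\varepsilon^2$.

The density $f$ is unknown and need not be smooth. For a quantity $T$ determined by the model, define
$$R_J(T,\varepsilon)=\inf_{\hat T}\sup_{\mathcal P(\varepsilon)}\big(E|\hat T-T|^2\big)^{1/2},$$
where the infimum is over all estimators.

The rates depend on an index $k$, given in Table 1. It is the highest power of $\rho$ in (2.3) that is needed to recover $\theta$, and it is infinite when $\theta$ is not identified.

**Table 1:** The index $k$.

| Known error rates | $\mathcal N=\{1\}$ | One size, $n\ge2$ | Two sizes | Three or more sizes |
|---|---|---|---|---|
| both | 0 | 0 | 0 | 0 |
| $p_1$ only | ∞ | **2** | 0 | 0 |
| $p_2$ only | ∞ | ∞ | 0 | 0 |
| neither | ∞ | ∞ | **1** | 0 |

Put
$$\tilde\varepsilon^{\,2}=\min\big(\varepsilon^2,\;J\varepsilon^{4+d/\beta}\big),\qquad r_k=\min\big(1,\;J^{-1/2}\tilde\varepsilon^{\,-k}\big),\qquad r_\infty=1 .$$

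**Theorem 3.1.** *There are constants $\varepsilon_0>0$ and $J_0$ such that, for $J\ge J_0$, $0<\varepsilon\le\varepsilon_0$ and $x\in[0,1]^d$,*
$$R_J\{p(x),\varepsilon\}\asymp J^{-\beta/(2\beta+d)}+r_k,\qquad R_J(\theta,\varepsilon)\asymp r_k .$$
*The implied constants do not depend on $J$, $\varepsilon$ or $x$. For $k\in\{1,2\}$, the second relation also holds for $q$ alone and for $p_2$ alone. The estimators of Section 2 attain these rates for a suitable $M\asymp\varepsilon^{-1/\beta}$. The lower bounds hold even if $f$ is known to be uniform.*

The cases $k=0$ and $k=\infty$ follow from familiar arguments and complete the classification. The new cases are
$$r_1=\min\Big\{1,\max\Big(\frac1{J^{1/2}\varepsilon},\frac1{J\varepsilon^{2+d/(2\beta)}}\Big)\Big\},\qquad
r_2=\min\Big\{1,\max\Big(\frac1{J^{1/2}\varepsilon^2},\frac1{J^{3/2}\varepsilon^{4+d/\beta}}\Big)\Big\}.$$
These expressions give the next result directly.

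**Corollary 3.2.** *Let $k\in\{1,2\}$ and $0<\varepsilon_J\le\varepsilon_0$. Each of $p(x)$, $q$ and $p_2$ can be estimated with mean squared error tending to zero uniformly over $\mathcal P(\varepsilon_J)$ if and only if $\varepsilon_J/\varepsilon_J^*\to\infty$, where*
$$\varepsilon_J^*=\begin{cases}J^{-2\beta/(4\beta+d)},&k=1,\\ J^{-1/4},&k=2,\ \beta\ge d/2,\\ J^{-3\beta/(8\beta+2d)},&k=2,\ \beta<d/2.\end{cases}$$

For fixed $\varepsilon$ and finite $k$, the unknown error rates are root-$J$ estimable and the curve has its usual rate. In the local linear setting of Delaigle and Meister (2011), where $\beta=2$ and $d=1$, the rate $J^{-2/5}$ is retained exactly when $\varepsilon\gtrsim J^{-1/10}$ for $k=1$, and exactly when $\varepsilon\gtrsim J^{-1/20}$ for $k=2$.

The threshold for $k=1$ is the classical rate for detecting a smooth signal (Ingster and Suslina, 2003). For $k=2$ and $\beta<d/2$ we have
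$$J^{-2\beta/(4\beta+d)}\ll\varepsilon_J^*\ll J^{-\beta/(2\beta+d)} .$$
Thus a covariate effect can be too small to estimate and still reveal the sensitivity, although being detectable is not enough.

A heuristic count explains the exponent. Suppose that $v$ has independent random signs on $D\asymp\varepsilon^{-d/\beta}$ cells. The interaction between two members of a group is informative when each shares a cell with a member of another group. There are about $J^3/D^2$ such triples of groups, each carrying information of order $\varepsilon^8$. The threshold solves $J^3\varepsilon^8=D^2$.

Without (A4), the level of the curve cannot be estimated uniformly consistently when $k\ge1$. The excess risk $p^\circ(x)=p(x)-Ep(X)$ can be, for finite $k$, because it is small whenever the error rates are hard to learn.

**Theorem 3.3.** *For $J\ge J_0$, uniformly in $x\in[0,1]^d$,*
$$R_J\{p^\circ(x),0\}\asymp\begin{cases}J^{-\beta/(2\beta+d)},&k\in\{0,1\},\\ J^{-\beta/(4\beta+2d)},&k=2.\end{cases}$$

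With equal groups of size at least two and known specificity, not knowing the sensitivity therefore reduces the effective sample size for $p^\circ(x)$ from $J$ to $J^{1/2}$. For $\beta=2$ and $d=1$, the best rate is $J^{-1/5}$. A second group size restores $J^{-2/5}$.

## 4 Extensions

### 4.1 Choosing the resolution from the data

The value of $M$ in Theorem 3.1 depends on $\varepsilon$. To avoid this, split the groups into three equal parts.

1. From the first part, compute (2.4) for every power of two $M$ with $M^d\le J^2$.
2. Select the function that maximises $|\hat A_{n_1}|$ on the second part.
3. Use this function to compute $\hat\theta$ from the third part.

**Proposition 4.1.** *If $k=2$, the resulting estimator $\hat p(x)$ attains the rate in Theorem 3.1 simultaneously for all $0<\varepsilon\le\varepsilon_0$.*

### 4.2 Sensitivity depending on the group size

Table 1 suggests that additional group sizes remove the difficulty. That conclusion depends on the error rates being common to all sizes, which dilution may prevent. Suppose that $p_1$ is known and that each size has its own unknown $p_{2,n}\in[0,\tau]$. Replace $p_2$ by $p_{2,n}$ and $b$ by $b_n=1-p_1-p_{2,n}$ in the formulae for size $n$, and include all the $p_{2,n}$ in $\theta$.

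**Theorem 4.2.** *In this model, for any fixed $\mathcal N$ with at least two elements, the conclusions of Theorems 3.1 and 3.3 hold with $k=1$.*

In particular, no fixed collection of sizes then permits uniformly consistent estimation of $p(x)$ below the detection threshold.

## 5 Conclusion

Under Condition A, the known-accuracy assumption of Delaigle and Meister (2011) can be weakened exactly in the cases where Table 1 has a finite entry. Theorem 3.1 gives the price up to constant factors. We have not determined sharp constants, and the results do not cover vanishing prevalence or growing groups. They also rely on the product form (2.1), which can fail if the sensitivity depends on the number of infected members.

## Appendix: Proofs

We write $C$ for constants that do not depend on $J$, $\varepsilon$ or $x$. Norms and inner products of functions are those of $L_2[0,1]^d$. On $\Theta$, each $c_n$ is bounded away from zero.

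### A.1 Two preliminary bounds

**Lemma A.1.** *Let $k<\infty$ and $I\le C$. Suppose that $\hat\theta$ is computed from a fixed fraction of the groups, using nonrandom functions $\phi_1,\dots,\phi_I$ of unit norm. With $\rho=\max_i|\rho(\phi_i)|$ and $\rho^0=1$,*
$$E|\hat\theta-\theta|^2\le C\min(1,J^{-1}\rho^{-2k}),\qquad E\{\mu_n(\hat\theta)-\mu_n\}^2\le C/J .$$

*Proof.* The variables averaged in (2.3) have bounded second moments. For $B_n$ this uses $Z\le1$ and the independence of the two differences. Hence the largest error $\eta$ among the averages satisfies $E\eta^2\le C/J$.

Mark fitted values of the right-hand sides of (2.3) by tildes. By the definition of $\hat\theta$, each differs from its true value by at most $2\eta$, which gives the second claim. Since $\Theta$ is bounded, it remains to show that $|\hat\theta-\theta|\le C\eta\rho^{-k}$. We use a function $\phi_i$ that attains $\rho$.

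If $k=2$, then $cB=A^2$ and $\tilde c\tilde B=\tilde A^2$, so
$$(\tilde c-c)B=\tilde c(B-\tilde B)+\tilde A^2-A^2 .$$
Thus $|\tilde c-c|\le C\eta/\rho^2$. Now use $p_2=\mu_n-c$ and $q^n=c/(1-p_1-p_2)$.

If $k=1$, let the sizes be $n<n'$. Since $A_{n'}=q^{n'-n}A_n$,
$$(\hat q^{\,n'-n}-q^{n'-n})A_n=\hat q^{\,n'-n}(A_n-\tilde A_n)+\tilde A_{n'}-A_{n'} .$$
Thus $|\hat q-q|\le C\eta/\rho$. Now use
$$b=(\mu_n-\mu_{n'})/(q^n-q^{n'}),\qquad p_2=\mu_n-bq^n. \tag{A.1}$$

If $k=0$, regard a known $p_1$ as an extra size $0$, with $\mu_0=1-p_1$. Likewise regard a known $p_2$ as an extra size $\infty$, with $\mu_\infty=p_2$. There are then three sizes $n<n'<n''$, and
$$\frac{\mu_n-\mu_{n'}}{\mu_{n'}-\mu_{n''}}=\frac{q^n-q^{n'}}{q^{n'}-q^{n''}}=\frac{\sum_{i=1}^{n'-n}q^{-i}}{\sum_{i=0}^{n''-n'-1}q^i}. \tag{A.2}$$
The last expression has a continuous, strictly negative derivative on $[q_-,q_+]$, and $\mu_{n'}-\mu_{n''}$ is bounded away from zero on $\Theta$. Hence $|\hat q-q|\le C\eta$, and (A.1) completes the proof. ∎

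The second bound is standard.

**Lemma A.2.** $E\{\hat m(x)-m(x)\}^2\le CJ^{-2\beta/(2\beta+d)}$.

*Proof.* Let $h=J^{-1/(2\beta+d)}$. Let $e$ be a vector of orthonormal basis polynomials on the fitting cube, extended by zero, so that $|e|^2\le Ch^{-d}$. The matrix $G=J^{-1}\sum_j e(X_{1j})e(X_{1j})^T$ satisfies $EG\succeq f_-\mathrm{Id}$ and $E|G-EG|^2\le C/(Jh^d)$. Its least eigenvalue therefore exceeds $f_-/2$ outside an event of probability at most $C/(Jh^d)$.

On that event the error is at most 1. Off it, the error is at most
$$Ch^{-d/2}\Big|J^{-1}\sum_je(X_{1j})\{Z_j-T(X_{1j})\}\Big|,$$
where $T$ is the Taylor polynomial of $m$ at $x$. This has mean square at most $Ch^{-d}(J^{-1}+h^{2\beta+d})$. ∎

### A.2 Upper bounds

*Theorem 3.1.* Formula (2.2) is Lipschitz on $\Theta\times[0,1]$. By Lemma A.2 it suffices to prove $E|\hat\theta-\theta|^2\le Cr_k^2$. This is trivial for $k=\infty$ and follows from Lemma A.1 for $k=0$.

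Let $k\in\{1,2\}$, and choose $C_0\varepsilon^{-1/\beta}\le M\le2C_0\varepsilon^{-1/\beta}$. For large $C_0$, the piecewise Taylor approximation $T$ of $v$ satisfies $\sup|v-T|\le\varepsilon/2$. Put $s^2=Ev^2(X)\ge\varepsilon^2$, and let $w$ be the orthogonal projection of $vf$ onto the span of $(e_\nu)$. Then
$$\langle w,T\rangle=E\{v(X)T(X)\}\ge s^2/2,\qquad \|T\|\le\tfrac32f_-^{-1/2}s ,$$
so $\|w\|\ge f_-^{1/2}\varepsilon/3$.

By linearity, $E\tilde\phi=cw$ and $\rho(\tilde\phi)=\langle w,\tilde\phi\rangle=\hat A_{n_1}(w)$. The last variable has mean $c\|w\|^2$ and variance at most $C\|w\|^2/J$. Hence the event $\mathcal E=\{\rho(\tilde\phi)\ge c\|w\|^2/2\}$ satisfies
$$P(\mathcal E^c)\le C/(J\varepsilon^2).$$

Since $\sum_\nu e_\nu^2\le CM^d$, the difference $\tilde\phi-cw$ is an average of independent centred vectors with squared norms at most $CM^d$. Expanding its fourth moment gives $E\|\tilde\phi\|^4\le C(\|w\|^2+M^d/J)^2$. Therefore
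$$E\{\rho(\hat\phi)^{-4}1_{\mathcal E}\}\le C\Big(\frac1{\|w\|^2}+\frac{M^d}{J\|w\|^4}\Big)^2\le C\tilde\varepsilon^{\,-4}. \tag{A.3}$$
Apply Lemma A.1 conditionally on the first half of the data. Together with (A.3), and the Cauchy–Schwarz inequality if $k=1$, it gives
$$E|\hat\theta-\theta|^2\le CJ^{-1}\tilde\varepsilon^{\,-2k}+CJ^{-1}\varepsilon^{-2}\le CJ^{-1}\tilde\varepsilon^{\,-2k}.$$
The left-hand side is also bounded by $C$. ∎

*Theorem 3.3.* We have $p^\circ(x)=-q\{m(x)-\mu_{n_1}\}/c$ and $m(x)-\mu_{n_1}=cv(x)$. The estimator $\hat p(x)-(1-\hat q)$ therefore has error at most
$$C\big\{|\hat m(x)-m(x)|+|\mu_{n_1}(\hat\theta)-\mu_{n_1}|+|v(x)|\,|\hat\theta-\theta|\big\}.$$
Lemmas A.1 and A.2 control the first two terms, and also the third if $k=0$.

For $k\in\{1,2\}$, put $h=J^{-1/\{k(2\beta+d)\}}$ and take a cube $Q\subset[0,1]^d$ of side $h$ containing $x$. Compute $\hat\theta$ using an orthonormal basis $\phi_1,\dots,\phi_I$ of the polynomials of degree at most $\ell$ on $Q$, extended by zero.

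Let $T$ be the Taylor polynomial of $v$ at $x$, restricted to $Q$. Equivalence of norms on polynomials gives $\|T\|\ge h^{d/2}|v(x)|/C$. If $v(x)\ne0$, then
$$I^{1/2}\rho\ge\frac{\langle vf,T\rangle}{\|T\|}\ge f_-\|T\|-Ch^{\beta+d/2}.$$
Thus, for a large constant $C_1$, the inequality $|v(x)|\ge C_1h^\beta$ implies $\rho\ge h^{d/2}|v(x)|/C$. In that case Lemma A.1 gives
$$v(x)^2E|\hat\theta-\theta|^2\le CJ^{-1}h^{-kd}|v(x)|^{2-2k}\le Ch^{2\beta}.$$
If $|v(x)|<C_1h^\beta$, the bound $Ch^{2\beta}$ holds because $\Theta$ is bounded. ∎

### A.3 An inequality for two mixtures

The lower bound requires a comparison of two mixtures over random signs attached to cells. The bound of Robins et al. (2009) applies when each observation involves one cell, whereas a group involves several.

We instead exchange the test results, one at a time, for occasional exact observations of the signs. This draws on the interpolation method for Bayesian inference (Barbier and Macris, 2019), on revealing a small fraction of the latent variables (Montanari, 2008), and on comparison with erasure channels (Polyanskiy and Wu, 2020). Here the revealed signs cancel the part of the divergence that comes from the two mixtures having different posterior distributions.

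Let $\sigma$ take finitely many values, and let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_N)$ be independent of it. Suppose that $(\sigma,\mathbf X)$ has the same law under $P$ and $P'$, and let $S_j$ be a function of $(\sigma,\mathbf X_j)$. Given $(\sigma,\mathbf X)$, let $Z_1,\dots,Z_N$ be independent Bernoulli variables. Their means are $\pi_j=\pi_j(\mathbf X_j,S_j)$ under $P$ and $\pi_j'=\pi_j'(\mathbf X_j,S_j)$ under $P'$. We write KL for Kullback–Leibler divergence.

**Lemma A.3.** *Suppose that $0<\kappa\le\pi_j'\le1-\kappa$, and that changing $S_j$ changes $\pi_j'$ by at most $\omega>0$. Assume that $\gamma=\omega^2/\{\kappa(1-\kappa)\}\le1$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(\gamma)$ variables, independent of everything else. Let $V_j=S_j$ if $\xi_j=1$, and let $V_j$ be a blank symbol otherwise. Put*
$$W_j=(\mathbf X,Z_1,\dots,Z_{j-1},V_{j+1},\dots,V_N).$$
*Then*
$$\mathrm{KL}(P_{\mathbf X,Z}\,\|\,P'_{\mathbf X,Z})\le\frac2{\kappa(1-\kappa)}\sum_{j=1}^NE_P\big[\{E_P(\pi_j-\pi_j'\mid W_j)\}^2\big].$$

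*Proof.* Let $F_j$ be the divergence between the two laws of $(\mathbf X,Z_1,\dots,Z_j,V_{j+1},\dots,V_N)$. These divergences are finite, $F_0=0$, and $F_N$ is the quantity to be bounded.

Now $F_j$ is the divergence for $(W_j,Z_j)$, and $F_{j-1}$ is that for $(W_j,V_j)$. By the chain rule,
$$F_j-F_{j-1}=E_P\,\mathrm{KL}(P_{Z_j|W_j}\|P'_{Z_j|W_j})-\gamma E_P\,\mathrm{KL}(P_{S_j|W_j}\|P'_{S_j|W_j}). \tag{A.4}$$

Let $\delta_j$ be the total variation distance between the two conditional laws of $S_j$ given $W_j$. The conditional means of $Z_j$ differ by
$$E_P(\pi_j-\pi_j'\mid W_j)+\{E_P(\pi_j'\mid W_j)-E_{P'}(\pi_j'\mid W_j)\},$$
and the term in braces is at most $\omega\delta_j$ in absolute value. Bounding the Bernoulli divergence by the chi-squared divergence, we obtain
$$\mathrm{KL}(P_{Z_j|W_j}\|P'_{Z_j|W_j})\le\frac{2\{E_P(\pi_j-\pi_j'\mid W_j)\}^2}{\kappa(1-\kappa)}+2\gamma\delta_j^2 .$$
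Pinsker's inequality gives $2\delta_j^2\le\mathrm{KL}(P_{S_j|W_j}\|P'_{S_j|W_j})$. The last term is therefore cancelled in (A.4). Summing over $j$ proves the lemma. ∎

### A.4 Lower bounds in Theorem 3.1

We take $f=1$ and use the two-point bound (Tsybakov, 2009, Theorem 2.2): if two laws have divergence at most 1, every test between them has an error probability of at least $1/(4e)$. Suppose that these laws are mixtures of models in the class, and that $T$ is constant within each mixture. Then $R_J$ is at least a constant times the difference between the two values of $T$.

Start from $q_0=(q_-+q_+)/2$, with each unknown error rate equal to $\tau/2$. All curves below are uniformly close to $1-q_0$. The probabilities (2.1) then lie in a fixed interval $[\kappa,1-\kappa]$, where Bernoulli divergences are at most $C$ times the squared difference of the means.

Let $\psi$ be smooth and compactly supported in $(0,1/2)^d$, with $\int\psi=0$ and $\|\psi\|=1$.

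*Step 1: the standard terms.* Take $v=2\varepsilon_0\psi/q_-$. For small $\varepsilon_0$, the resulting curve has standard deviation at least $2\varepsilon_0$ and Hölder constant at most $L/2$. Changing $q$ by $t$, with $v$ and the error rates fixed, gives divergence at most $CJt^2$. This proves $R_J(\theta,\varepsilon)\gtrsim J^{-1/2}$.

Next let $\chi$ be smooth and compactly supported, with $\chi(0)=1$. For a small constant $a_0>0$, put
$$g_h(y)=a_0h^\beta\Big\{\chi\Big(\frac{y-x}h\Big)-\int_{[0,1]^d}\chi\Big(\frac{z-x}h\Big)dz\Big\}. \tag{A.5}$$
This function has mean zero and Hölder constant at most $Ca_0$. For small $h$,
$$g_h(x)\ge a_0h^\beta/2,\qquad \|g_h\|^2\le Ca_0^2h^{2\beta+d}.$$
With $h=J^{-1/(2\beta+d)}$, adding $g_h$ to the curve keeps it in the class and gives divergence at most $Ca_0^2$. This proves the lower bound $J^{-\beta/(2\beta+d)}$ for both $p(x)$ and $p^\circ(x)$, and settles $k=0$.

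*Step 2: a path that preserves the lower moments.* Let $k\ge1$. Put $q(t)=q_0+t$, and adjust the unknown error rates so that every $\mu_n$, $n\in\mathcal N$, stays fixed.

- With two sizes, use (A.1).
- With one size and $p_1$ known, take $b(t)=(1-p_1-\mu_n)/\{1-q(t)^n\}$.
- With one size and $p_1$ unknown, keep $p_2$ and $c$ fixed and take $b(t)=c/q(t)^n$.

These paths are smooth and stay in $\Theta$ for $0\le t\le t_0$, with $t_0$ small. For $k=1$ we have $p_2(t)=\mu_n-(\mu_n-\mu_{n'})/\{1-q(t)^{n'-n}\}$. For $k=2$ we have $p_2(t)=1-p_1-b(t)$. In both cases $|p_2(t)-p_2(0)|\ge t/C$.

For a function $g$ with mean zero, define $p_t=1-q(t)\{1+g/c(t)\}$. Under this curve, (2.1) equals
$$\mu_n+\sum_{\emptyset\ne U\subset\{1,\dots,n\}}\frac{c_n(t)}{c(t)^{|U|}}\prod_{i\in U}g(X_i). \tag{A.6}$$
All coefficients are Lipschitz in $t$, and those with $|U|<k$ do not depend on $t$. Indeed, with one size the coefficient for $|U|=1$ equals 1. If $k=\infty$, then in addition either $n=1$ or $c(t)$ is constant.

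*Step 3: the prior.* Let $M=\lfloor(a_0/\varepsilon)^{1/\beta}\rfloor$ and $D=M^d$, with $\varepsilon_0\le a_0$. Take independent uniform signs $\sigma_u$, and put
$$g(y)=\varepsilon\sum_{u\in\{0,\dots,M-1\}^d}\sigma_u\psi(My-u).$$
By translating $\psi$ into $(1/2,1)^d$ if necessary, we ensure that $g(x)=0$ for all signs. Then $p_t(x)=1-q_0-t$.

The standard deviation of $p_t(X)$ is $\varepsilon q(t)/c(t)\ge\varepsilon$, and the Hölder constant of $p_t$ is at most $C\varepsilon M^\beta\le Ca_0$. For small $a_0$ and $\varepsilon_0$, all these models belong to $\mathcal P(\varepsilon)$.

Let $P_t$ be the law of the data, averaged over the signs. If $k=\infty$, then $P_{t_0}=P_0$, and the lower bounds follow. For $k\in\{1,2\}$ we shall prove that
$$\mathrm{KL}(P_0\|P_t)\le Ct^2\big(1+J\tilde\varepsilon^{\,2k}\big). \tag{A.7}$$
Taking $t$ to be a small multiple of $r_k$ then gives the remaining bounds for $p(x)$, $q$ and $p_2$.

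*Step 4: reduction to posterior correlations.* Apply Lemma A.3 to the $N=|\mathcal N|J$ groups, with $P=P_0$ and $P'=P_t$. Let $S_j$ list the signs of the cells occupied by the members of group $j$. By (A.6) we may take $\omega=C\varepsilon$, so $\gamma\le C\varepsilon^2\le1$.

For a set $U$ of members of group $j$, let $\sigma_{j,U}$ be the product of their signs. Since $W_j$ contains all the covariates, (A.6) and Lemma A.3 give
$$\mathrm{KL}(P_0\|P_t)\le CJt^2\varepsilon^{2k}\max_{j,\ |U|\ge k}E\big[\{E(\sigma_{j,U}\mid W_j)\}^2\big]. \tag{A.8}$$
Here and in Step 5, expectations are taken at $t=0$.

Put $\lambda=J\varepsilon^2/D$, so that $\tilde\varepsilon^{\,2}\asymp\varepsilon^2\min(1,\lambda)$. If $\lambda\ge1$, bounding the maximum by 1 proves (A.7). Suppose from now on that $\lambda<1$.

*Step 5: bounding the correlations.* Fix $j$ and $U$, and let $u_1,\dots,u_k$ be the cells of the first $k$ members of $U$. Let $\mathcal J_i$ be the set of groups other than $j$ with a member in cell $u_i$. Let $\Omega$ be the event that the members of group $j$ occupy distinct cells and, if $k=2$, that $\mathcal J_1\cap\mathcal J_2=\emptyset$. A union bound gives
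$$P(\Omega^c)\le C/D+1_{\{k=2\}}CJ/D^2. \tag{A.9}$$

Let $\mathcal G$ be generated by all covariates, all the $\xi_l$, and the signs of all cells except $u_1,\dots,u_k$. Let $O_i$ consist of the variables $Z_l$ or $V_l$ that appear in $W_j$ with $l\in\mathcal J_i$.

On $\Omega$ and given $\mathcal G$, the pairs $(\sigma_{u_i},O_i)$ are independent of each other and of the remaining observations in $W_j$. The other signs in $\sigma_{j,U}$ are determined by $\mathcal G$. Hence, on $\Omega$,
$$|E(\sigma_{j,U}\mid\mathcal G,W_j)|=\prod_{i=1}^k|m_i|,\qquad m_i=E(\sigma_{u_i}\mid\mathcal G,O_i),$$
and the $m_i$ are independent given $\mathcal G$.

We claim that, on $\Omega$,
$$E(m_i^2\mid\mathcal G)\le\sum_{l\in\mathcal J_i}(\xi_l+C\varepsilon^2). \tag{A.10}$$
This is trivial if one of these $\xi_l$ equals 1. Otherwise all the $V_l$ in $O_i$ are blank. The laws $Q_\pm$ of $O_i$ given $\mathcal G$ and $\sigma_{u_i}=\pm1$ are then products of at most $|\mathcal J_i|$ Bernoulli laws, whose means differ by at most $C\varepsilon$. Summing over the values of $O_i$,
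$$E(m_i^2\mid\mathcal G)=\frac12\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}\le\sum\big(Q_+^{1/2}-Q_-^{1/2}\big)^2\le\mathrm{KL}(Q_+\|Q_-)\le C|\mathcal J_i|\varepsilon^2 .$$
This proves (A.10).

On $\Omega$, the product over $i$ of the bounds (A.10) is a sum over distinct groups $l_1,\dots,l_k$. Given the covariates of group $j$, distinct other groups are independent, and each meets a specified cell with probability at most $C/D$. Also $E\xi_l\le C\varepsilon^2$. It follows that
$$E\Big(1_\Omega\prod_{i=1}^km_i^2\Big)\le(CJ\varepsilon^2/D)^k\le C\lambda^k .$$

By Jensen's inequality, the expectation in (A.8) is therefore at most $C\lambda^k+P(\Omega^c)$. Finally, (A.9) gives $J\varepsilon^{2k}P(\Omega^c)\le C(\lambda+\lambda^2)\le C$. Thus
$$\mathrm{KL}(P_0\|P_t)\le Ct^2\big(J\varepsilon^{2k}\lambda^k+1\big),$$
which is (A.7). ∎

### A.5 Lower bound in Theorem 3.3

Step 1 above covers $k\le1$. For $k=2$, use the path of Step 2 with the nonrandom function $g=g_h$ from (A.5), where $h=J^{-1/(4\beta+2d)}$. For small $a_0$, the models at $t=0$ and $t=t_0$ belong to $\mathcal P(0)$.

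Only terms with $|U|\ge2$ change in (A.6). Since the covariates are independent, the divergence is at most $CJ\|g_h\|^4\le Ca_0^4\le1$. On the other hand,
$$p_t^\circ(x)=-g_h(x)\,\frac{q(t)}{c(t)}=-g_h(x)\,\frac{1-q(t)^n}{(1-p_1-\mu_n)\,q(t)^{n-1}},$$
and the last fraction is strictly decreasing in $t$. The two values of $p^\circ(x)$ therefore differ by at least $h^\beta/C$. ∎

### A.6 Proofs for Section 4

*Proposition 4.1.* Choose a power of two $M_*$ in $[C_0\varepsilon^{-1/\beta},2C_0\varepsilon^{-1/\beta}]$. If $M_*^d>J^2$, then $r_2$ is bounded away from zero, and the claim holds because $\hat p(x)$ is bounded.

Otherwise let $\rho_*$ be the value of $\rho$ for the candidate with resolution $M_*$, and let $\mathcal E$ be its event from Section A.2. Let $\zeta$ be the largest error of $\hat A_{n_1}$ on the second part, over the $O(\log J)$ candidates. Given the first part, $\zeta^2$ has mean at most $C(\log J)/J$.

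The selected function satisfies $|\rho|\ge|\rho_*|-2\zeta/c$. By Markov's inequality and (A.3),
$$P\big(\mathcal E\cap\{\zeta>c|\rho_*|/4\}\big)\le\frac{C\log J}{J\tilde\varepsilon^{\,2}}\le\frac C{J\tilde\varepsilon^{\,4}}+\frac{C\log^2J}J .$$
On the rest of $\mathcal E$ we have $|\rho|\ge|\rho_*|/2$, and the argument of Section A.2 applies. The additional term $J^{-1}\log^2J$ is $O(J^{-2\beta/(2\beta+d)})$. ∎

*Theorem 4.2.* Put $y_n=1-p_1-\mu_n=b_n(1-q^n)$, which is bounded away from zero. For sizes $n<n'$, (2.3) gives
$$\frac{A_n}{y_n}=H(q)\frac{A_{n'}}{y_{n'}},\qquad H(q)=\frac{q^{-n'}-1}{q^{-n}-1}.$$
The function $H-1$ is the ratio in (A.2) with exponents $-n'<-n<0$, so $H'$ is negative and bounded away from zero. Subtracting the true identity from the fitted one, as in Lemma A.1, gives $|\hat q-q|\le C\eta/\rho$. The same bound follows for each $b_n=y_n/(1-q^n)$. Thus Lemma A.1 holds with $k=1$, and so do the upper bounds in Section A.2.

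For the lower bounds, take $b_n(t)=y_n/\{1-q(t)^n\}$ for each $n\in\mathcal N$. This path fixes every $\mu_n$ and changes every $p_{2,n}$ by at least $t/C$. Expansion (A.6) holds with Lipschitz coefficients, so Section A.4 applies with $k=1$. ∎
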